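\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dB}{d^{\mathtt B}}
\newcommand{\dP}{d^{\mathtt P}}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Exact Communication Threshold and Error Floor of Pruned Personalized Federated Learning with Heterogeneous Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lightweight personalized federated learning compresses the updates of a shared base and prunes the private layers of each client. The private layers are never transmitted, so pruning them appears to be a local matter. We prove that it decides whether training needs linear or exponential communication, and we locate the transition exactly. Consider smooth, strongly convex losses and a pruned reference model, and let client $n$ retain $\rho_n$ times as many private weights as the reference. We assign each client an explicit load, determined by $\rho_n$, the data weights and the curvature constants. Let $\Gamma$ be the total load. If $\Gamma<1$, a deterministic protocol matches the best reference model to accuracy $\epsilon$ with $O(\dB\log(1/\epsilon))$ bits per client, where $\dB$ is the base dimension. If $\Gamma>1$, every randomized protocol needs exponentially many bits. For reference bases of norm at most $M$, the minimax excess risk under polynomial communication is exactly $\frac12\max\{\Gamma-1,0\}\bar LM^2$, where $\bar L$ is the average smoothness. The results are unconditional and allow unrestricted local computation. They hold for any number of clients and arbitrary heterogeneous budgets.
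\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}

\IEEEPARstart{E}{dge} devices in federated learning (FL) have different data, slow uplinks and little room for large models. Parameter decoupling handles the first difficulty by giving each client private layers on top of a common base \cite{fedper,pillutla}. Tan, Zhang, Guo, Chang and Quek \cite{tan} use the same split for the other two: they sparsify the base gradients and prune the private layers. They argue that these operations interact although they act on different parameters, and they call this a dual coupling. Their convergence bound has a nonvanishing term that depends on both compression rates, and they allocate resources to make it small.

An upper bound for one algorithm cannot tell which part of such an error is unavoidable. A system designer needs to know whether a given set of pruning budgets forces an error floor, and whether more bandwidth can remove it. The designer also needs to know whether spare capacity on one device can compensate for heavy pruning on another.

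We answer these questions exactly for smooth, strongly convex losses. The mechanism is as follows. Each pruning mask gives a client a different preferred base. The clients must therefore choose masks that are compatible with each other, out of exponentially many. A client that can keep extra weights can merge several masks and become less sensitive to the base. The question is how many extra weights the network needs, and on which devices.

Our contributions are the following.
\begin{itemize}
\item We define an explicit \emph{pruning load} $\Gamma_n$ for each client. When $\Gamma=\sum_n\Gamma_n<1$, a deterministic protocol matches the globally optimal pruned reference model with $O(\dB\log(1/\epsilon))$ bits per client. This cost does not depend on the size of the private layers (Theorem~\ref{th:up}).
\item When $\Gamma>1$, every protocol needs exponentially many bits (Theorem~\ref{th:low}). This covers all sparsifiers, quantizers, bandwidth allocations and local training methods.
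\item The two bounds give the same error floor, including its constant (Theorem~\ref{th:floor}). Thus the pruning budgets determine the attainable accuracy through one additive constraint, while the uplink rates affect only the time needed to reach it.
\end{itemize}

\subsection{Related Works}
\subsubsection{Personalized FL and communication complexity}
The works \cite{tan,liu} combine personalization with pruning and bound the gradient norms of particular algorithms on nonconvex losses. The lower bounds of \cite{hanzely} count rounds for a restricted class of algorithms and involve no pruning. The study of bit complexity for convex objectives began with Tsitsiklis and Luo \cite{tl}. Alistarh and Korhonen \cite{ak} gave nearly tight bounds, linear in the dimension, for constant condition number. They also derived a lower bound for general nonconvex objectives from set disjointness. We reduce from disjointness too, but our losses are strongly convex and are easy to minimize when the private layers are not pruned.

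\subsubsection{Sparse optimization and convexification}
On one machine with condition number $\kappa$, Axiotis and Sviridenko \cite{as} match the best $s$-sparse model using $O(\kappa s)$ weights. We adopt their way of comparing with a sparser reference. Lin, Mirrokni and Woodruff \cite{lmw} show, under a small-set expansion hypothesis, that polynomial-time algorithms cannot lower the exponent of $\kappa$. Like their instances, ours use an all-ones linear term and planted supports. Convex envelopes are a classical tool for separable nonconvex problems \cite{ae,kca}. The related bound of \cite{ade} needs a number of extra weights that grows with the rank of the data.

\subsubsection{Summary}
To our knowledge, no earlier work shows that pruning untransmitted parameters can force exponential communication, or identifies when this happens. Our protocol borrows Maurey's sampling argument \cite{pisier}, the surrogate update of MISO \cite{mairal}, and quantizers of shrinking range \cite{tl,ak}. The new ingredients are a sharp inequality for merging masks and a family of losses that matches it.

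Section II describes the model, and Section III proves the results. Section IV discusses their scope, Section V gives numerical examples, and Section VI concludes.

\section{System Model}

\begin{table}[ht]
\caption{Main Notations}
\centering
\begin{tabular}{c|l}
\toprule
Notation & Definition\\
\midrule
$N$, $\gamma_n$ & number of clients, data weight of client $n$\\
$u\in\mathbb R^{\dB}$, $v_n\in\mathbb R^{\dP}$ & base layers, personalization layers\\
$s_n$, $\rho_ns_n$ & reference budget, deployed budget\\
$L_n$, $\mu_n$, $\kappa_n$ & smoothness, strong convexity, condition number\\
$M$, $\Delta$ & norm bound on the reference base, initial gap\\
$\Gamma_n$, $\Gamma$ & pruning load of client $n$, total load\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Personalized Federated Learning Model}
A server coordinates $N\ge2$ clients. Client $n$ alone knows its loss $F_n(u,v_n)$. The objective is
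\begin{equation*}
F(u,v_1,\dots,v_N)=\sum_{n=1}^N\gamma_nF_n(u,v_n),\qquad \gamma_n>0,\quad\sum_n\gamma_n=1.
\end{equation*}
No similarity between the losses is assumed. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries.

\subsection{Model Pruning}
Fix integers $s_n\ge1$ and $M\in(0,\infty]$. The reference value is
\begin{equation*}
F^*_M=\min\{F(u,v_1,\dots,v_N):\ \|u\|\le M,\ \|v_n\|_0\le s_n\text{ for all }n\}.
\end{equation*}
Device $n$ can deploy $\rho_ns_n$ private weights, where $\rho_n\ge1$ and $\rho_ns_n$ is an integer. We call $v_n$ \emph{deployable} if $\|v_n\|_0\le\rho_ns_n$. In the notation of \cite{tan}, the pruning rate is $r_n=\rho_ns_n/\dP$. A budget of $\dP$ or more means that the client does not prune.

\subsection{Communication Model}
A protocol is any interactive exchange of binary messages between the server and the clients, possibly using public randomness. At the end, the server outputs a base $\hat u\in\mathbb R^{\dB}$ and each client outputs a deployable $\hat v_n$. We write $\hat F$ for the objective value of this output. The cost is the worst-case number of uplink bits. As in \cite{tan}, the downlink is free. Local computation is unrestricted. All parameters other than the losses are public.

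\section{Convergence Analysis and Communication Threshold}

\begin{assumption}\label{a1}
Each $F_n$ is $\mu_n$-strongly convex and has an $L_n$-Lipschitz gradient, where $0<\mu_n<L_n$.
\end{assumption}
\begin{assumption}\label{a2}
There is $\Delta>0$ such that $F_n(0,0)-F_n(u,v)\le\Delta$ for all $n$, all $u$ and all deployable $v$.
\end{assumption}

We call $(\gamma_n,L_n,\mu_n,\rho_n)_{n\le N}$ the \emph{profile} of the system. Put $\kappa_n=L_n/\mu_n$, $\bar\kappa=\max_n\kappa_n$, and
\begin{equation*}
\bar L=\sum_n\gamma_nL_n,\qquad
\alpha_n=\frac{\gamma_nL_n}{\bar L},\qquad
\beta_n=\frac{\gamma_n(L_n-\mu_n)}{\bar L},\qquad
\chi_n=\frac{\alpha_n}{\beta_n}=\frac{\kappa_n}{\kappa_n-1}.
\end{equation*}
Then $\sum_n\alpha_n=1$ and $\sum_n\beta_n\le1-1/\bar\kappa$. We omit the index $n$ when only one client is involved.

\subsection{The Pruning Load}
Let $m=\lceil\rho\rceil$ and split $\rho$ into $\theta_1=\dots=\theta_{m-1}=1$ and $\theta_m=\rho-m+1$. For $0<p<1/\chi$, define
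\begin{equation*}
S(p)=\sum_{i=1}^m\frac{\theta_i}{1-p\theta_i},\qquad
h(p)=\frac{\frac{S(p)}{S(p)-1}-\chi}{\frac1p-\chi},\qquad
W=\max\Big\{0,\ \sup_p h(p)\Big\}.
\end{equation*}
The pruning load of client $n$ and the total load are given by
\begin{equation}\label{load}
\frac1{\Gamma_n}=\frac{1-W_n}{\beta_n}+W_n,\qquad \Gamma=\sum_{n=1}^N\Gamma_n.
\end{equation}
The next lemma implies $\beta_n\le\Gamma_n\le1$. It also supplies the coefficients with which we will merge masks.

\begin{lemma}\label{lem}
(a) If $\rho=1$, then $h\equiv1$ and $W=1$. If $\rho\ge\kappa$, then $W=0$. If $1<\rho<\kappa$, then $0<W<1$ and the supremum is attained.

(b) There are $x_i,y_i\ge0$, $i\le m$, with $\sum x_i\le1$, $\sum x_i^2=W$ and $\sum y_i=1$, such that $Y=\sum y_i^2/\theta_i$ and $\zeta=\sum x_iy_i$ satisfy
\begin{equation}\label{psd}
\begin{pmatrix}1-Y&-(1-\zeta)\\-(1-\zeta)&\chi(1-W)\end{pmatrix}\succeq0.
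\end{equation}

(c) If $\rho\le\kappa$ is an integer, then $W=\big((\sqrt\kappa-\sqrt\rho)/(\sqrt{\rho\kappa}-1)\big)^2$.
\end{lemma}

\begin{proof}
(a) We have $S(p)\ge1/(1-p)$, with equality exactly when $\rho=1$. Hence $S/(S-1)\le1/p$ and $h\le1$, with the same equality case. Also, $h(p)$ has the sign of $\kappa-S(p)$, and $S$ increases from $S(0)=\rho$. This settles $\rho=1$ and $\rho\ge\kappa$. For $1<\rho<\kappa$, the function $h$ is positive near $0$ and tends to $0$ there. It is negative near $1/\chi$, since $S(1/\chi)>\kappa$. So it has an interior maximizer.

(b) For $\rho=1$, take $x_1=y_1=1$, which makes the matrix zero. For $\rho\ge\kappa$, take $x_i=0$ and $y_i=\theta_i/\rho$. The diagonal is then positive and the determinant is $(1-1/\rho)\chi-1\ge0$.

Otherwise, let $p$ maximize $h$. The function $S/(S-1)-\chi-W(1/p-\chi)$ is nonpositive and vanishes at this point, so its derivative vanishes too. Thus
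\begin{equation}\label{foc}
\chi(1-W)=\frac S{S-1}-\frac Wp,\qquad W=\frac{p^2S'}{(S-1)^2}.
\end{equation}
Put $\omega_i=\theta_i/(1-p\theta_i)$, so that $S=\sum\omega_i$, $S'=\sum\omega_i^2$ and $1/\theta_i=1/\omega_i+p$. Take $x_i=p\omega_i/(S-1)$ and $y_i=\omega_i/S$. Then $\sum x_i=pS/(S-1)\le1$ and $\sum x_i^2=W$. Moreover, $\zeta=pS'/(S(S-1))$ and $Y=(S+pS')/S^2$. With \eqref{foc}, these give
\begin{equation*}
1-Y=(1-\zeta)\frac{S-1}S,\qquad \chi(1-W)=(1-\zeta)\frac S{S-1}.
\end{equation*}
Since $\zeta\le\max_ix_i\le1$, the matrix has a nonnegative diagonal and zero determinant.

(c) By (a), we may assume $1<\rho<\kappa$. With $t=1-p\in(1/\kappa,1)$, we have $S=\rho/t$ and
\begin{equation*}
1-h=\frac{(\rho-1)(\kappa-1)}{\rho\kappa+1-\kappa t-\rho/t}.
\end{equation*}
The denominator is positive and is largest at $t=\sqrt{\rho/\kappa}$. Hence $1-W=(\rho-1)(\kappa-1)/(\sqrt{\rho\kappa}-1)^2$, which is the claim.
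\end{proof}

\subsection{Algorithm Design and Convergence Analysis}
We first outline the argument. Each client replaces its reference problem by a convex relaxation whose curvature is set by its load. Proposition~\ref{p1} shows that the extra deployed weights pay for this relaxation. Proposition~\ref{p2} solves the relaxed problem by a contraction. Theorem~\ref{th:up} then turns the relaxed solution into pruned models in one pass over the clients.

We work with the normalized losses
\begin{equation*}
f_n(w)=\frac{\gamma_n}\Delta\Big[F_n\Big(\sqrt{\Delta/\bar L}\,w\Big)-F_n(0)\Big],\qquad w=(u,v).
\end{equation*}
They are $\alpha_n$-smooth and $(\alpha_n-\beta_n)$-strongly convex. Hence $\frac{\alpha_n}2\|w\|^2-f_n(w)$ is convex and $\beta_n$-smooth, and its Fenchel conjugate $H_n$ is $(1/\beta_n)$-strongly convex. By biconjugation,
\begin{equation}\label{rep}
f_n(u,v)=\min_{q,z}\Big\{\frac{\alpha_n}2\|u\|^2-\ip qu+G_n(q,z,v)\Big\},\qquad
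G_n(q,z,v)=\frac{\alpha_n}2\|v\|^2-\ip zv+H_n(q,z).
\end{equation}

We need one a priori bound. Let $(q_n^0,z_n^0)=-\nabla f_n(0)$. Take a gradient step of size $1/\alpha_n$ from the origin, restricted to the base and to a set $\mathcal T$ of at most $\rho_ns_n$ private coordinates. Assumption~\ref{a2} then gives $\|q_n^0\|^2+\|(z_n^0)_{\mathcal T}\|^2\le2\alpha_n\gamma_n$. In particular $\|q_n^0\|\le\sqrt2$. By strong convexity, every deployable $v$ satisfies
\begin{equation*}
f_n(u,v)\ge\frac{\alpha_n-\beta_n}2\|u\|^2-\ip{q_n^0}u-\kappa_n\gamma_n.
\end{equation*}
Evaluating at $u=(q-q_n^0)/\beta_n$ shows that, for deployable $v$,
\begin{equation}\label{coer}
f_n(u,v)\le\frac{\alpha_n}2\|u\|^2-\ip qu+c\ \text{ for all }u
\quad\Longrightarrow\quad
c\ge\frac{\|q-q_n^0\|^2}{2\beta_n}-\kappa_n\gamma_n.
\end{equation}

The relaxation of client $n$ is defined by
\begin{equation*}
P_n(q)=\inf_{z,\ \|v\|_0\le s_n}G_n(q,z,v),\qquad
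B_n=\overline{\operatorname{conv}}\Big(P_n-\frac{\|\cdot\|^2}{2\Gamma_n}\Big)+\frac{\|\cdot\|^2}{2\Gamma_n},
\end{equation*}
where $\overline{\operatorname{conv}}$ is the closed convex envelope. It satisfies
\begin{equation}\label{sand}
\frac{\|q-q_n^0\|^2}{2\Gamma_n}-\kappa_n\gamma_n\le B_n(q)\le P_n(q),\qquad B_n(q_n^0)\le0.
\end{equation}
Indeed, the leftmost function lies below $P_n$ by \eqref{rep}, \eqref{coer} and $\Gamma_n\ge\beta_n$, and it differs from $\|q\|^2/(2\Gamma_n)$ by an affine function. The last inequality follows from $G_n(q_n^0,z_n^0,0)=f_n(0)=0$. So $B_n$ is closed, proper and $(1/\Gamma_n)$-strongly convex. Its conjugate $B_n^*$ therefore has the $\Gamma_n$-Lipschitz gradient
\begin{equation*}
q_n(u)=\arg\min_q\{B_n(q)-\ip qu\}.
\end{equation*}

The deployed model will come from the local problem
\begin{equation}\label{local}
\Phi_n(\sigma)=\min_{u,\ \|v\|_0\le\rho_ns_n}\Big\{f_n(u,v)+\frac{1-\alpha_n}2\|u\|^2-\ip\sigma u\Big\}.
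\end{equation}
The following inequality is the main step of the upper bound.

\begin{proposition}[Merging masks]\label{p1}
For all $q,\sigma\in\mathbb R^{\dB}$, we have $\Phi_n(\sigma)\le B_n(q)-\frac12\|q+\sigma\|^2$.
\end{proposition}

\begin{proof}
For random vectors, write $\Cov(A,A')=\E\ip{A-\E A}{A'-\E A'}$ and $\Var A=\Cov(A,A)$. Let $(Q,Z,V)$ be any finitely supported random triple with $\E Q=q$, $\|V\|_0\le s$ and $G(Q,Z,V)<\infty$. Draw independent copies $(Q_i,Z_i,V_i)$ for $i\le m$. With the coefficients of Lemma~\ref{lem}, set
\begin{equation*}
(\hat Q,\hat Z)=\Big(1-\sum_ix_i\Big)\E(Q,Z)+\sum_ix_i(Q_i,Z_i),\qquad
\hat V=\sum_iy_iV_i+y_m\xi.
\end{equation*}
Here $\xi=0$ if $\rho$ is an integer. Otherwise $m\ge2$, and $\xi$ thins the last mask as follows. Place the elements of $\supp V_m\setminus\supp V_1$ in distinct slots among $s$ slots, and select $\theta_ms$ slots uniformly at random. This number is an integer because $\rho s$ is. Obtain $V_m+\xi$ from $V_m$ by dividing the selected entries by $\theta_m$ and setting the unselected entries of $\supp V_m\setminus\supp V_1$ to zero. In both cases $\|\hat V\|_0\le(m-1)s+\theta_ms=\rho s$.

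Given the copies, $\xi$ has mean zero. Write $V(j)$ for the $j$th coordinate of $V$. Cauchy--Schwarz gives $(\E V(j))^2\le\Pr[V(j)\ne0]\,\E[V(j)^2]$, and hence
\begin{equation*}
\E\|\xi\|^2=\Big(\frac1{\theta_m}-1\Big)\sum_j\E[V(j)^2]\Pr[V(j)=0]\le\Big(\frac1{\theta_m}-1\Big)\Var V.
\end{equation*}
The new triple thus has the same mean as the old one, and
\begin{equation*}
\Var\hat Q=W\Var Q,\quad\Var\hat Z=W\Var Z,\quad\Var\hat V\le Y\Var V,\quad\Cov(\hat Z,\hat V)=\zeta\Cov(Z,V).
\end{equation*}
Jensen's inequality for the convex function $H-\|\cdot\|^2/(2\beta)$ yields
\begin{equation*}
\E H(\hat Q,\hat Z)\le\E H(Q,Z)-\frac{1-W}{2\beta}(\Var Q+\Var Z).
\end{equation*}
Consequently,
\begin{align*}
\E G(\hat Q,\hat Z,\hat V)\le{}&\E G(Q,Z,V)-\frac{1-W}{2\beta}\Var Q\\
&-\frac12\Big[\alpha(1-Y)\Var V-2(1-\zeta)\Cov(Z,V)+\frac{1-W}\beta\Var Z\Big].
\end{align*}
The bracket is nonnegative, by \eqref{psd} applied to the centered vectors $\sqrt\alpha\,(V-\E V)$ and $(Z-\E Z)/\sqrt\alpha$.

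Now use $(u,v)=(\hat Q+\sigma,\hat V)$ in \eqref{local}, bound $f_n$ by \eqref{rep}, and take expectations. By \eqref{load},
\begin{align*}
\Phi_n(\sigma)&\le\E G(\hat Q,\hat Z,\hat V)-\frac W2\Var Q-\frac12\|q+\sigma\|^2\\
&\le\E\Big[G(Q,Z,V)-\frac{\|Q\|^2}{2\Gamma_n}\Big]+\frac{\|q\|^2}{2\Gamma_n}-\frac12\|q+\sigma\|^2.
\end{align*}
The infimum of the last expectation over all admissible triples is the convex envelope of $P_n-\|\cdot\|^2/(2\Gamma_n)$ at $q$. All other terms are continuous in $q$, so the inequality persists for the closed envelope.
\end{proof}

We can now state the protocol. Choose $\epsilon\in(0,1/2]$ and a number $\Lambda$ with $\Lambda\ge1$ and $\Lambda>\Gamma$. Put
\begin{gather*}
\eta=1-\frac\Gamma\Lambda,\qquad\lambda=1-\frac\eta2,\qquad\pi_n=\Gamma_n+\frac1N,\\
K=\frac{6N\sqrt{\bar\kappa}}\eta,\qquad R=6\bar\kappa NK,\qquad
\delta=\frac\epsilon{2N^2R},\qquad T=\Big\lceil\frac2\eta\ln\frac{6R}\delta\Big\rceil.
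\end{gather*}
A vector in a known ball of radius $a$ can be sent with error at most $b$ using $\lceil\dB\log_2(1+2a/b)\rceil$ bits, by naming a point of a fixed net. Algorithm~\ref{alg} encodes all uploads in this way.

\begin{algorithm}[ht]
\caption{Relaxation and Sequential Pruning}\label{alg}
\begin{algorithmic}
\STATE Set $\tilde q_n=0$ for all $n$.
\STATE \textit{Relaxation:}
\FOR{$t=0,\dots,T-1$}
\STATE The server broadcasts $u_t=\Lambda^{-1}\sum_n\tilde q_n$.
\STATE Each client sends $q_n(u_t)$ with error at most $\pi_n\eta R\lambda^t/4$, using the ball of radius $4\pi_nR\lambda^t$ around $\tilde q_n$.
\STATE The decoded vector replaces $\tilde q_n$.
\ENDFOR
\STATE \textit{Pruning:}
\FOR{$n=1,\dots,N$}
\STATE The server sends $\sigma_n=\sum_{k\ne n}\tilde q_k$ to client $n$.
\STATE The client finds a minimizer $(u_n',\hat v_n)$ of \eqref{local} at $\sigma_n$ and keeps $\hat v_n$.
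\STATE It sends $\hat q_n=u_n'-\sigma_n$ with error at most $\delta$, using the ball of radius $R$ around $0$.
\STATE The decoded vector replaces $\tilde q_n$.
\ENDFOR
\STATE Output $\hat u=\sum_n\tilde q_n$ and the $\hat v_n$, multiplied by $\sqrt{\Delta/\bar L}$ to undo the normalization.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p2}
The map $u\mapsto\Lambda^{-1}\sum_nq_n(u)$ has a unique fixed point $u^*$. The vectors $q_n^*=q_n(u^*)$ satisfy $\|q_n^*\|\le K$, and the relaxation phase ends with $\|\tilde q_n-q_n^*\|\le\delta$. For all $u$ and all $v_n$ with $\|v_n\|_0\le s_n$,
\begin{equation}\label{U0}
U_0:=\sum_nB_n(q_n^*)-\frac12\Big\|\sum_nq_n^*\Big\|^2\le\sum_nf_n(u,v_n)+\frac{\Lambda-1}2\|u\|^2.
\end{equation}
In particular, $U_0\le0$.
\end{proposition}

\begin{proof}
The map is a contraction with factor $\Gamma/\Lambda=1-\eta$. Since $q_n(0)$ minimizes $B_n$, \eqref{sand} gives $\|q_n(0)\|\le\sqrt2+\sqrt{2\bar\kappa}\le3\sqrt{\bar\kappa}$. Hence $\|u^*\|\le3N\sqrt{\bar\kappa}/\eta=K/2$ and $\|q_n^*\|\le K$.

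We claim that, at the start of round $t$,
\begin{equation*}
\|u_t-u^*\|\le R\lambda^t,\qquad\|\tilde q_n-q_n^*\|\le3\pi_nR\lambda^t.
\end{equation*}
This holds for $t=0$. If it holds at $t$, then $\|q_n(u_t)-q_n^*\|\le\Gamma_nR\lambda^t$, so $q_n(u_t)$ lies in the encoding ball. The updated $\tilde q_n$ is within $(\Gamma_n+\pi_n\eta/4)R\lambda^t\le3\pi_nR\lambda^{t+1}$ of $q_n^*$. Since $\sum_n\pi_n\le2\Lambda$, we also get $\|u_{t+1}-u^*\|\le(1-\eta+\eta/2)R\lambda^t$. This proves the claim. The final error is at most $6R\lambda^T\le\delta$.

The function $\Psi(u)=\frac\Lambda2\|u\|^2-\sum_nB_n^*(u)$ is convex because $\Lambda>\Gamma$, and its gradient vanishes at $u^*$. Using $\sum_nq_n^*=\Lambda u^*$ and $\Lambda\ge1$, we obtain
\begin{equation*}
U_0\le\sum_nB_n(q_n^*)-\frac\Lambda2\|u^*\|^2=\Psi(u^*)\le\Psi(u).
\end{equation*}
Finally, \eqref{rep} and $B_n\le P_n$ give $f_n(u,v_n)\ge\frac{\alpha_n}2\|u\|^2-B_n^*(u)$. Summing over $n$ proves \eqref{U0}. The choice $u=0$, $v_n=0$ gives $U_0\le0$.
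\end{proof}

\begin{theorem}\label{th:up}
Under Assumptions~\ref{a1} and~\ref{a2}, the output of Algorithm~\ref{alg} satisfies
\begin{equation*}
\hat F\le F(u,v_1,\dots,v_N)+\frac{\Lambda-1}2\bar L\|u\|^2+\epsilon\Delta
\end{equation*}
for all $u$ and all $v_n$ with $\|v_n\|_0\le s_n$. Each client sends
\begin{equation*}
O\Big(\frac{\dB}\eta\,\log\frac2\eta\,\log\frac{N\bar\kappa}{\eta\epsilon}\Big)
\end{equation*}
bits, with an absolute implied constant. If $\Gamma<1$, the choice $\Lambda=1$ gives $\eta=1-\Gamma$ and $\hat F\le F_\infty^*+\epsilon\Delta$.
\end{theorem}

\begin{proof}
Optimality in $u$ in \eqref{local} gives $\hat q_n=\alpha_nu_n'-\nabla_uf_n(u_n',\hat v_n)$. By smoothness, there is a number $c_n$ such that
\begin{equation}\label{maj}
f_n(u,\hat v_n)\le\frac{\alpha_n}2\|u\|^2-\ip{\hat q_n}u+c_n\quad\text{for all }u,
\end{equation}
with equality at $u_n'=\hat q_n+\sigma_n$. Proposition~\ref{p1} therefore gives
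\begin{equation}\label{step}
c_n-\frac12\|\hat q_n+\sigma_n\|^2=\Phi_n(\sigma_n)\le B_n(q_n^*)-\frac12\|q_n^*+\sigma_n\|^2.
\end{equation}
Consider the potential
\begin{equation*}
U_n=\sum_{k\le n}c_k+\sum_{k>n}B_k(q_k^*)-\frac12\Big\|\sum_{k\le n}\hat q_k+\sum_{k>n}q_k^*\Big\|^2.
\end{equation*}

We show by induction that $\|\hat q_n\|\le R$, so that every upload is valid. Suppose that this holds for all earlier clients. For each $k\le n$, the vector $\sigma_k'=\sum_{j<k}\hat q_j+\sum_{j>k}q_j^*$ is then within $N\delta$ of $\sigma_k$. By \eqref{step},
\begin{equation*}
U_k-U_{k-1}\le\ip{\hat q_k-q_k^*}{\sigma_k-\sigma_k'}\le N\delta\|\hat q_k-q_k^*\|.
\end{equation*}
Let $X=(\sum_{k\le n}\|\hat q_k-q_k^0\|^2/\beta_k)^{1/2}$. Summing over $k$ gives
\begin{equation}\label{pot}
U_n\le U_0+N^2\delta(X+2K)\le X+2K.
\end{equation}
By Cauchy--Schwarz, the vector in the definition of $U_n$ has norm at most $\sqrt{1-1/\bar\kappa}\,X+NK$. Together with \eqref{coer} and \eqref{sand}, this gives
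\begin{equation*}
U_n\ge\frac{X^2}{2\bar\kappa}-NKX-\frac{N^2K^2}2-\bar\kappa.
\end{equation*}
The two bounds imply $X^2/(2\bar\kappa)\le2NKX+N^2K^2$, and so $X\le5\bar\kappa NK$. Hence $\|\hat q_n\|\le X+2K\le R$, which completes the induction.

For $n=N$, \eqref{pot} now gives $U_N\le U_0+N^2\delta R$. Summing \eqref{maj} at $\hat u$, we obtain
\begin{equation*}
\sum_nf_n(\hat u,\hat v_n)\le U_N+\frac12\Big\|\hat u-\sum_n\hat q_n\Big\|^2\le U_0+N^2\delta R+\frac{N^2\delta^2}2\le U_0+\epsilon.
\end{equation*}
Apply \eqref{U0} and undo the normalization. Each client sends $T$ messages of $\lceil\dB\log_2(1+32/\eta)\rceil$ bits and one of $\lceil\dB\log_2(1+2R/\delta)\rceil$ bits, which gives the stated cost.
\end{proof}

\begin{remark}
For a fixed profile with $\Gamma<1$, the order $\dB\log(1/\epsilon)$ is already necessary for unpruned quadratic losses \cite{tl,ak}. Below the threshold, pruning therefore costs only a constant factor in communication. No mask or private weight is uploaded.
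\end{remark}

\subsection{Matching Lower Bound}
We use the following theorem of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{bjks}. Suppose that $N$ players hold sets $A_1,\dots,A_N\subseteq\{1,\dots,J\}$ and write messages on a common blackboard. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. For fixed $N\ge2$, a randomized protocol that distinguishes the cases with probability at least $2/3$ needs $\Omega(J)$ bits.

We encode each element as a direction of the base paired with a mask. Fix an integer $\ell\ge2$, put $\nu=\ell^{-3}$, and suppose that $\dP\ge4^{1/\nu}\max_ns_n$. Let
\begin{equation*}
D=\min\Big\{\dB,\ \min_ns_n\ln\frac{\dP}{s_n}\Big\},\qquad J=\lfloor\exp(\nu^2D/4)\rfloor.
\end{equation*}
There are unit vectors $e_1,\dots,e_J\in\mathbb R^{\dB}$ and $s_n$-element sets $I_{n,1},\dots,I_{n,J}\subseteq\{1,\dots,\dP\}$ such that
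\begin{equation}\label{pack}
|\ip{e_i}{e_j}|\le\nu,\qquad|I_{n,i}\cap I_{n,j}|\le\nu s_n\qquad(i\ne j).
\end{equation}
To see this, choose normalized sign vectors and subsets uniformly at random. A pair of vectors fails with probability at most $2\exp(-\nu^2\dB/2)$. A pair of sets fails with probability at most $2^{s_n}(s_n/\dP)^{\nu s_n}\le(s_n/\dP)^{\nu s_n/2}$. A union bound, applied to each family separately, proves existence.

Put $\tau_n=(1/\beta_n-1)\Gamma_n^2$. If $\rho_n<\kappa_n$, let $p_n$ maximize $h$ for client $n$, and set
\begin{equation*}
S_n=S(p_n),\qquad a_n=\sqrt{\frac{\tau_n}{1/p_n-\chi_n}},\qquad b_n=\frac{a_n}{S_n-1}.
\end{equation*}
Otherwise take any $p_n\in(0,1/\chi_n)$, $S_n=S(p_n)$ and $a_n=b_n=0$. In both cases,
\begin{equation}\label{ids}
\tau_n+\chi_na_n^2\ge\frac{a_n^2}{p_n},\qquad
(a_n+b_n)^2-\chi_na_n^2=b_n^2S_n+\tau_nW_n,\qquad
\frac{\Gamma_n^2}{\beta_n}-\tau_nW_n=\Gamma_n.
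\end{equation}
The second relation uses $(a+b)^2-b^2S=a^2S/(S-1)$ and the definition of $W$. The third is \eqref{load}.

Given $A_n$, let $\mathcal C_n$ be the convex hull of the origin and the points
\begin{equation*}
\big(\Gamma_ne_j,\ \sqrt{\alpha_n/s_n}\,a_n\mathbf 1_{I_{n,j}}\big),\qquad j\in A_n.
\end{equation*}
In this subsection, $f_n$ denotes the function
\begin{equation}\label{hard}
f_n(u,v)=\frac{\alpha_n}2\|(u,v)\|^2-\sqrt{\frac{\alpha_n}{s_n}}\,b_n\ip{\mathbf 1}v-\max_{(q,z)\in\mathcal C_n}\Big\{\ip qu+\ip zv-\frac{\|(q,z)\|^2}{2\beta_n}\Big\}.
\end{equation}
The maximum is the conjugate of a $(1/\beta_n)$-strongly convex function. It is therefore convex and $\beta_n$-smooth, and its value and gradient vanish at the origin. So $f_n$ is $\alpha_n$-smooth and $(\alpha_n-\beta_n)$-strongly convex, with $f_n(0)=0$. For deployable $v$, strong convexity gives
\begin{equation}\label{below}
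f_n(u,v)\ge-\kappa_n\rho_nb_n^2/2\ge-C_0,\qquad C_0:=1+\max_n\kappa_n\rho_nb_n^2/2.
\end{equation}

\begin{proposition}\label{p3}
Let $\Theta=\frac12\sum_nb_n^2S_n$.

(a) If the sets $A_n$ have a common element, there are $u$ and $v_n$ with $\|u\|=1$, $\|v_n\|_0\le s_n$ and $\sum_nf_n(u,v_n)\le-\Theta-(\Gamma-1)/2$.

(b) If they are pairwise disjoint, then $\sum_nf_n(u,v_n)\ge-\Theta-C_1/\ell$ for all $u$ and all deployable $v_n$. The constant $C_1$ depends only on the profile.
\end{proposition}

\begin{proof}
(a) Let $j$ be the common element. Take $u=e_j$ and $v_n=(a_n+b_n)\mathbf 1_{I_{n,j}}/\sqrt{\alpha_ns_n}$. Bound the maximum in \eqref{hard} from below by its value at the point indexed by $j$. By \eqref{ids},
\begin{equation*}
2f_n(u,v_n)\le\alpha_n-2\Gamma_n+\frac{\Gamma_n^2}{\beta_n}+\chi_na_n^2-(a_n+b_n)^2=\alpha_n-\Gamma_n-b_n^2S_n.
\end{equation*}
Summing over $n$ proves the claim.

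(b) All implied constants below depend only on the profile. Write the maximizer in \eqref{hard} as
\begin{equation*}
q_n=\Gamma_n\sum_{j\in A_n}x_{n,j}e_j,\qquad z_n=\sqrt{\alpha_n/s_n}\,a_n\sum_{j\in A_n}x_{n,j}\mathbf 1_{I_{n,j}},
\end{equation*}
where $x_{n,j}\ge0$ and $\sum_jx_{n,j}\le1$. The terms of $2\sum_nf_n$ that involve $u$ or the $q_n$ are
\begin{equation}\label{upart}
\|u\|^2-2\Big\langle\sum_nq_n,u\Big\rangle+\sum_n\frac{\|q_n\|^2}{\beta_n}
\ge\sum_n\frac{\|q_n\|^2}{\beta_n}-\Big\|\sum_nq_n\Big\|^2
\ge\sum_n\tau_n\|x_n\|^2-O(\nu).
\end{equation}
The last step uses \eqref{pack} and the disjointness of the $A_n$.

Now fix a client. Let $\mathcal T=\supp v$ and $\vartheta_j=|\mathcal T\cap I_j|/s$ for $j\in A_n$. We have $\|z\|^2\ge\alpha a^2\|x\|^2$. Completing the square in each coordinate of $v$, the remaining terms of $2f_n$ are at least
\begin{equation}\label{vpart}
\chi a^2\|x\|^2-\frac1s\sum_{i\in\mathcal T}\Big(b+a\sum_{j:\,i\in I_j}x_j\Big)^2
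\ge\chi a^2\|x\|^2-\rho b^2-\sum_j\vartheta_j(2abx_j+a^2x_j^2)-a^2\nu.
\end{equation}

The masks overlap, so $\sum_j\vartheta_j$ may exceed $\rho$. To handle this, consider the $\ell$ largest $\vartheta_j$, or all of them if there are fewer. By inclusion--exclusion and \eqref{pack}, their sum is at most $\rho+\ell^2\nu=\rho+1/\ell$. Each other $\vartheta_j$ is thus at most $(\rho+1)/\ell$. Multiply the largest ones by $\rho/(\rho+1/\ell)$ and replace the others by zero. The resulting numbers $\vartheta_j'\in[0,1]$ satisfy
\begin{equation*}
\sum_j\vartheta_j'\le\rho,\qquad0\le\vartheta_j-\vartheta_j'\le(\rho+1)/\ell.
\end{equation*}
Since $\sum_jx_j\le1$, replacing $\vartheta$ by $\vartheta'$ changes \eqref{vpart} by $O(1/\ell)$.

Add this client's term $\tau\|x\|^2$ from \eqref{upart} and use \eqref{ids}. Up to $O(1/\ell)$, its contribution is at least
\begin{equation*}
-\rho b^2+\sum_j\Big[\Big(\frac1p-\vartheta_j'\Big)a^2x_j^2-2ab\vartheta_j'x_j\Big]
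\ge-b^2\Big[\rho+\sum_j\frac{p(\vartheta_j')^2}{1-p\vartheta_j'}\Big].
\end{equation*}
The function $t\mapsto pt^2/(1-pt)$ is convex and increasing on $[0,1]$ and vanishes at $0$. The vector $\vartheta'$ is weakly majorized by $(\theta_1,\dots,\theta_m,0,\dots)$. So the last bracket is at most $\rho+\sum_ip\theta_i^2/(1-p\theta_i)=S(p)$. Summing over the clients proves (b).
\end{proof}

\begin{theorem}\label{th:low}
Fix a profile with $\Gamma>1$, and fix $\epsilon>0$. There are $c,C>0$, depending only on the profile and $\epsilon$, with the following property. Let $0<M<\infty$, $\Delta\ge C\bar LM^2$, $\dP\ge C\max_ns_n$ and $D\ge C$. Suppose that a protocol achieves
\begin{equation*}
\hat F\le F_M^*+\Big(\frac{\Gamma-1}2-\epsilon\Big)\bar LM^2
\end{equation*}
with probability at least $2/3$ on every input satisfying Assumptions~\ref{a1} and~\ref{a2}. Then it uses at least $\exp(cD)$ uplink bits.
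\end{theorem}

\begin{proof}
Choose $\ell$ with $C_1/\ell\le\epsilon/3$. Given a disjointness instance, player $n$ forms $F_n(w)=(\bar LM^2/\gamma_n)f_n(w/M)$ from \eqref{hard}. This loss satisfies Assumption~\ref{a1}. By \eqref{below}, it satisfies Assumption~\ref{a2} once $C\ge C_0/\min_n\gamma_n$. The players run the protocol and write its uplink messages on the blackboard. The server has no private input, so each player can reproduce its messages and its output.

By Proposition~\ref{p3}, disjoint sets always give $\hat F/(\bar LM^2)\ge-\Theta-\epsilon/3$. Sets with a common element give $\hat F/(\bar LM^2)\le-\Theta-\epsilon$ with probability at least $2/3$.

Each player now announces $\min\{f_n(\hat u/M,\hat v_n/M),NC_0\}$ to within $\epsilon/(4N)$. By \eqref{below}, this takes a constant number of bits. Truncation can only lower the sum, and if it occurs, the truncated sum is positive. So it preserves both inequalities above. Comparing the announced sum with $-\Theta-2\epsilon/3$ therefore solves disjointness. The protocol must use $\Omega(J)-O(1)$ bits, which is at least $\exp(cD)$ for suitable $c$ and $C$.
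\end{proof}

\subsection{The Exact Error Floor and Budget Allocation}
Fix a profile and a finite $M$. Call $\varphi>0$ \emph{attainable} if, for every fixed $\Delta$, there are protocols for all dimensions and budgets that use $\operatorname{poly}(\dB+\dP)$ bits and achieve $\hat F\le F_M^*+\varphi$ with probability at least $2/3$ under Assumptions~\ref{a1} and~\ref{a2}. The \emph{error floor} is the infimum of the attainable values.

\begin{theorem}\label{th:floor}
For every profile, the error floor equals
\begin{equation*}
\frac{\bar LM^2}2\,\max\Big\{0,\ \sum_{n=1}^N\Gamma_n-1\Big\}.
\end{equation*}
Every larger value is attained deterministically with $O(\dB)$ bits per client.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{th:up} with a small fixed $\epsilon$. Take $\Lambda=1$ if $\Gamma<1$, and $\Lambda=\Gamma+\epsilon$ otherwise. For the lower bound when $\Gamma>1$, let $\dB$ grow, take each $s_n$ proportional to $\dB$, and let $\dP$ be a large constant multiple of $\dB$. Then $D=\Omega(\dB+\dP)$, and Theorem~\ref{th:low} excludes every smaller value.
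\end{proof}

\begin{corollary}\label{cor}
Suppose that the clients have equal weights and common $L$, $\mu$ and integer $\rho$. The error floor is zero if and only if
\begin{equation*}
\sqrt\kappa\le\sqrt\rho+\sqrt{\frac{N(\rho-1)}{N-1}}.
\end{equation*}
It is zero for every $N\ge2$ if and only if $\rho$ is at least the Kantorovich constant $(\kappa+1)^2/(4\kappa)$.
\end{corollary}

\begin{proof}
Here $\beta_n=(1-1/\kappa)/N$, so $\Gamma\le1$ is equivalent to $(1-1/N)(\kappa-1)W\le1-W$. The cases $\rho=1$ and $\rho\ge\kappa$ follow from Lemma~\ref{lem}(a). Otherwise, Lemma~\ref{lem}(c) gives $(\kappa-1)W/(1-W)=(\sqrt\kappa-\sqrt\rho)^2/(\rho-1)$, which proves the first claim. The condition holds for all $N$ exactly when $\sqrt\kappa\le\sqrt\rho+\sqrt{\rho-1}$. This is equivalent to $\sqrt\kappa+1/\sqrt\kappa\le2\sqrt\rho$.
\end{proof}

\begin{remark}
Theorem~\ref{th:floor} gives an exact rule for allocating budgets: the floor is at most $\varphi$ if and only if $\sum_n\Gamma_n\le1+2\varphi/(\bar LM^2)$. Each $\Gamma_n$ is nonincreasing in $\rho_n$, because $S(p)$ increases with $\rho$, and it does not depend on the other budgets. Extra weights on one device can thus offset pruning on another. There is a limit to this exchange. A client with $\rho_n=1$ has load $1$, so the floor is positive however many weights the other clients keep.
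\end{remark}

\begin{remark}
The sparsification rates and bandwidths of \cite{tan} do not enter the floor. A slow link can carry a message of Algorithm~\ref{alg} over several rounds. Conversely, Theorem~\ref{th:low} applies even to dense floating-point uploads, for any subexponential number of rounds.
\end{remark}

\section{Extensions and Future Works}
The lower bound passes to every larger class of losses. In particular, no finite factors $\rho_n$ remove the floor for losses that are only assumed to be smooth, convex or not. To see this, fix $\rho_n$ and $L_n$ and let all $\mu_n\to0$. Then $\beta_n\to\alpha_n$, while $W_n\ge h(1/2)$ stays bounded away from zero. By \eqref{load}, $\Gamma$ eventually exceeds $\sum_n\alpha_n=1$.

Our results concern communication only. Algorithm~\ref{alg} solves local sparse problems and computes convex envelopes exactly, and we do not claim that it runs in polynomial time. Local sparse optimization has its own computational barriers \cite{lmw}. The lower bound is a worst case over the loss class, and its instances have exponentially many pieces. This is unavoidable, since a loss with a short description could simply be uploaded. Two questions remain open: the optimal dependence of the cost on $1-\Gamma$ near the threshold, and the corresponding load for low-rank private layers.

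\section{Numerical Examples}
The following numbers are evaluations of \eqref{load} and Lemma~\ref{lem}. Consider two clients with equal weights, equal smoothness and $\kappa=9$, so that $\beta_n=4/9$. Table~\ref{tab} lists the load of one client.

\begin{table}[ht]
\caption{Pruning Loads for $N=2$ and $\kappa=9$}\label{tab}
\centering
\begin{tabular}{c|ccccc}
\toprule
$\rho_n$ & $1$ & $2$ & $3$ & $4$ & $\ge9$\\
\midrule
$W_n$ & $1$ & $0.239$ & $0.091$ & $0.040$ & $0$\\
$\Gamma_n$ & $1$ & $0.513$ & $0.468$ & $0.455$ & $0.444$\\
\bottomrule
\end{tabular}
\end{table}

For $(\rho_1,\rho_2)=(2,2)$, the total load is about $1.025$, so matching the reference requires exponential communication. For $(2,3)$, it is about $0.981$, and linear communication suffices although the first device is unchanged. The allocation $(1,9)$ has load about $1.444$. With equal reference budgets, it uses twice as many weights as $(2,3)$ and still leaves a floor of $\frac29\bar LM^2$.

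\section{Conclusions}
We have determined when pruning private layers obstructs communication-efficient personalized FL with smooth, strongly convex losses. Each device contributes an explicit load. When the loads sum to less than one, the best pruned reference model can be matched with communication linear in the base dimension. When they sum to more than one, the excess load gives the exact error floor, and going below it requires exponentially many bits.

\end{document}
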